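# On the Complexity of Transforming a Learned Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Bousquet and Herrmann proposed two ways of learning a kernel matrix in transduction: combining $\ell$ given matrices with non-negative weights, and transforming the spectrum of one matrix. We determine the cost of doing both, with the trace of the final matrix fixed. For any set of non-negative transforms vanishing at zero, we find the exact limit as $\ell\to\infty$ of the normalized Rademacher complexity divided by $\sqrt{2\ln\ell}$, in the worst case over base matrices and sample sizes. The limit is $\sqrt\kappa$, where $\kappa$ is the multiplicative distance to the operator monotone functions. Thus a transform is asymptotically free exactly when it is operator monotone. For polynomials of degree $t\ge2$ with non-negative coefficients, which Bousquet and Herrmann recommend for a single matrix, the squared complexity rises from $\ln\ell$ to $\ell^{1-1/t}$, up to logarithmic factors. No learning algorithm avoids such a loss. With $n$ training and $n$ test points, trace $2n$, margin $M\le1/2$ and $\ell\ge n^2$, the worst-case minimax error on separable data has order $\min\{1,((\ln\ell/M^2)^t/n)^{1/(t+1)}\}$.

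## 1 Introduction

When the labels are used to choose a kernel, the freedom of that choice has to be paid for with data. For the two standard ways of choosing a kernel matrix, the price is small.

The first is to combine given matrices $K_1,\dots,K_\ell$, as in Lanckriet et al. [10]. Bousquet and Herrmann [3] bounded the Rademacher complexity of the convex hull. Srebro and Ben-David [14] obtained an additive bound in terms of the pseudo-dimension of the kernel family. For the convex hull, the correct dependence on $\ell$ is a factor of order $\sqrt{\ln\ell}$, as shown by Cortes et al. [4]; see also Kakade et al. [8].

The second is to keep the eigenvectors of one matrix and learn its eigenvalues. It is shown in [3] that on $2n$ points this costs a factor $O(\sqrt{\ln n})$, and that the bound extends to the convex hull of any number of commuting matrices. To prevent overfitting, that paper restricts the transform to polynomials with non-negative coefficients, which preserve the order of the eigenvalues. Later work on spectral transforms, such as [15, 16], also starts from a fixed base kernel.

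It is natural to learn a combination first and then transform its spectrum. The eigenvectors now depend on the labels, so the spectral bound of [3] does not apply. The final matrix is not a combination of the $K_i$, so the bounds of [4, 8] do not apply either. A pseudo-dimension bound charges for every weight and every parameter of the transform. To our knowledge, the complexity of this class has not been determined.

We show how far the logarithmic bounds extend. Let $\rho$ be the factor by which the complexity exceeds the usual bound for a single kernel. In the worst case over base matrices and sample sizes, our results give the following values as $\ell\to\infty$.

| Allowed transforms | $\rho^2$ |
|---|---|
| the identity, or all operator monotone transforms | $(2+o(1))\ln\ell$ |
| $\min(x,1)$, or all concave transforms | $(4+o(1))\ln\ell$ |
| polynomials of fixed degree $t\ge2$ with non-negative coefficients | $\ell^{1-1/t}$, up to logarithms |

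The first two rows are instances of one formula, valid for every set of transforms. The last row shows that preserving the order of the eigenvalues no longer keeps the complexity small once the underlying matrix is learned.

Section 2 computes these complexities. Section 3 gives matching bounds on the test error of the best learning algorithm for the polynomial class.

## 2 Bounding the Rademacher Complexity of Transformed Classes

We use the transductive setting of [3]. A fixed labeled sample of $2n$ points is split uniformly at random into $n$ training and $n$ test points. The learner sees all points, the base matrices and the training labels. We identify functions on the sample with vectors in $\mathbb R^{2n}$.

Kernel matrices are positive semidefinite, and $\preceq$ denotes the semidefinite order. We write $\|K\|_p$ for the $p$-norm of the spectrum, $\|K\|$ for the operator norm and $|v|$ for the Euclidean norm. The hyperplanes with margin $M$ form the set
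$$\mathcal F_K=\{K^{1/2}w:|w|\le1/M\}=\{f:ff^\top\preceq K/M^2\}.$$
Put $\mathcal F_{\mathcal K}=\bigcup_{K\in\mathcal K}\mathcal F_K$ and $R(\mathcal F)=\frac1n\mathbb E\sup_{f\in\mathcal F}\langle\sigma,f\rangle$, where $\sigma$ is a vector of independent uniform signs.

A *transform* is a function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is not identically zero. No continuity is assumed. It acts on a matrix through the eigenvalues. For $d\ge0$ let $K_d=\sum_{i=1}^\ell d_iK_i$. Given a non-empty set $\Phi$ of transforms and $c>0$, we study
$$\mathcal K=\Big\{c\,\frac{\varphi(K_d)}{\operatorname{tr}\varphi(K_d)}:\ \varphi\in\Phi,\ d\ge0,\ \varphi(K_d)\ne0\Big\}.\tag{1}$$
By the Cauchy–Schwarz inequality,
$$R(\mathcal F_{\mathcal K})=\frac{\sqrt c}{nM}\,\rho,\qquad \rho=\mathbb E\sup_{\varphi,d}\sqrt{\frac{\langle\sigma,\varphi(K_d)\sigma\rangle}{\operatorname{tr}\varphi(K_d)}}.\tag{2}$$
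A single kernel has $\rho\le1$, and every class has $\rho^2\le2n$. Let $\rho_\Phi(\ell,n)$ be the supremum of $\rho$ over all choices of $\ell$ base matrices, and let $\rho_\Phi(\ell)=\sup_n\rho_\Phi(\ell,n)$.

We will use the following consequence of [7]. If $0\preceq Q\preceq I$ and $x\ge0$, then
$$P\Big(\langle\sigma,Q\sigma\rangle>\big(\sqrt{\operatorname{tr}Q}+\sqrt{2x}\big)^2\Big)\le e^{-x}.\tag{3}$$

### 2.1 General Bound

For $x>0$ put $h_\lambda(x)=(1+\lambda)x/(x+\lambda)$ and $h_\infty(x)=x$. Let $\mathcal L$ be the set of transforms of the form
$$h(x)=\int_{[0,\infty]}h_\lambda(x)\,d\tau(\lambda)\qquad(x>0),\tag{4}$$
where $\tau$ is a finite positive measure. Its mass is $h(1)$. By Löwner's theorem [13], these are the positive *operator monotone* functions on $(0,\infty)$, that is, those for which $A\preceq B$ implies $h(A)\preceq h(B)$. Examples are $x^\alpha$ for $0<\alpha\le1$, $\ln(1+x)$ and $x/(x+\lambda)$.

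We first show that all the matrices $K_d(I+K_d)^{-1}$ are generated by one list with few members of each trace. The starting point is the known formula for the expected projection under determinantal sampling (see [5]), whose proof we include.

**Lemma 1** *Given $K_1,\dots,K_\ell$, there are matrices $Q_s$, indexed by finitely many non-zero $s\in\mathbb N^\ell$, with $0\preceq Q_s\preceq I$ and $\operatorname{tr}Q_s=\sum_is_i$, such that for every $d\ge0$ the matrix $K_d(I+K_d)^{-1}$ is a non-negative combination of the $Q_s$.*

**Proof:** Write each $K_i$ as a sum of matrices $gg^\top$, and give these vectors $g$ the color $i$. For a linearly independent subfamily $S$ of all the vectors, let $\Gamma_S$ be its Gram determinant, $P_S$ the projection onto its span, and $s_i(S)$ the number of its members of color $i$. Put $w_S=\Gamma_S\prod_id_i^{s_i(S)}$, with $w_\emptyset=1$. Expansion in principal minors gives
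$$\det(I+K_d)=\sum_Sw_S.$$

Let $v$ be a unit vector and $\Pi=I-vv^\top$. By the matrix determinant lemma, applying $\Pi$ to the vectors multiplies $\Gamma_S$ by $1-\langle v,P_Sv\rangle$. Together with Cramer's rule, this gives
$$\det(I+K_d)\,\langle v,(I+K_d)^{-1}v\rangle=\det(I+\Pi K_d\Pi)=\sum_Sw_S\big(1-\langle v,P_Sv\rangle\big).$$
Since $v$ is arbitrary,
$$K_d(I+K_d)^{-1}=\frac{\sum_Sw_SP_S}{\sum_Sw_S}.$$
Among subfamilies with the same color counts, the relative weights do not depend on $d$. We may therefore take
$$Q_s=\frac{\sum_{S:\,s(S)=s}\Gamma_SP_S}{\sum_{S:\,s(S)=s}\Gamma_S},$$
which is an average of projections of rank $\sum_is_i$. $\square$

**Theorem 1** *For $\Phi=\mathcal L$ and any $\ell$ base matrices of any size,*
$$\rho\le z_\ell:=1+\sqrt{2\ln(2e\ell)}.$$

**Proof:** Let $Z=\max_s\sqrt{\langle\sigma,Q_s\sigma\rangle/\operatorname{tr}Q_s}$. At most $\ell^k$ of the $Q_s$ have trace $k$. For $u\ge0$, apply (3) to each of them with $x=k(\ln(2\ell)+u)$. We obtain
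$$P\Big(Z>1+\sqrt{2(\ln(2\ell)+u)}\Big)\le\sum_{k\ge1}\ell^k(2\ell e^u)^{-k}\le e^{-u}.$$
Comparison with an exponential variable and Jensen's inequality give $\mathbb EZ\le z_\ell$.

The inequality $\langle\sigma,A\sigma\rangle\le Z^2\operatorname{tr}A$ is preserved under non-negative combinations and limits of the matrices $A$. By Lemma 1 with weights $d/\lambda$, it holds for $A=h_\lambda(K_d)$ when $0<\lambda<\infty$. By (4) it holds for every $h(K_d)$ with $h\in\mathcal L$. $\square$

*Remark:* A non-decreasing transform of a *single* matrix is a non-negative combination of its nested spectral projections. There is at most one of these of each rank, so the same proof gives $\rho\le z_1<3$. For one base matrix, preserving the order of the eigenvalues is therefore enough, as anticipated in [3].

### 2.2 Complexity of arbitrary transforms

Define the distance to the operator monotone functions by
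$$\kappa(\varphi)=\inf\{C:\ \varphi\le h\le C\varphi\text{ for some }h\in\mathcal L\},\qquad\kappa(\Phi)=\sup_{\varphi\in\Phi}\kappa(\varphi),$$
with $\inf\emptyset=\infty$. Theorem 1 extends to $\Phi$ with the loss of a factor $\sqrt{\kappa(\Phi)}$. We will show that all of this loss is necessary.

We need the finite-dimensional real case of a theorem of Ameur ([2]; Theorem 2.5 and Section 2.6 of the survey). Let $D=\operatorname{diag}(x_1,\dots,x_p)$ with distinct $x_a>0$. Suppose that $\mu,\nu\in[0,\infty)^p$ satisfy
$$\sum_a\mu_a\frac{x_a}{x_a+\lambda}\le\sum_a\nu_a\frac{x_a}{x_a+\lambda}\qquad\text{for all }\lambda>0.\tag{5}$$
Then there is a real matrix $T$ with
$$T\sqrt\nu=\sqrt\mu,\qquad T^\top T\preceq I,\qquad T^\top DT\preceq D,\tag{6}$$
where the square roots are taken coordinatewise. Combining this theorem with a separation argument, as we do next, is a method from the interpolation theory of Hilbert spaces [2].

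**Lemma 2** *Let $0<C<\kappa(\varphi)$. There are positive integers $p,k_1,\dots,k_p$ and a $2p\times2p$ matrix $G\succeq0$, with upper left block $\operatorname{diag}(x_1,\dots,x_p)$ and all $x_a>0$, such that $v=(\sqrt{k_1},\dots,\sqrt{k_p},0,\dots,0)$ satisfies*
$$\langle v,\varphi(G)v\rangle>C\Big(\operatorname{tr}\varphi(G)+\sum_ak_a\varphi(x_a)\Big).\tag{7}$$

**Proof:** We first find points $x_a$ and weights $\mu,\nu$ satisfying (5) and
$$\sum_a\mu_a\varphi(x_a)>C\sum_a\nu_a\varphi(x_a).\tag{8}$$
If $C<1$, take one point where $\varphi$ is positive and $\mu=\nu=1$.

Suppose $C\ge1$. The measures on $[0,\infty]$ of mass at most $C\varphi(1)$ form a weakly compact set. For each $x>0$, the condition $\varphi(x)\le\int h_\lambda(x)\,d\tau\le C\varphi(x)$ is closed, and no measure satisfies all these conditions. Hence they are already inconsistent on a finite set $x_1=1,x_2,\dots,x_p$.

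The box $\prod_a[\varphi(x_a),C\varphi(x_a)]$ is thus disjoint from the convex cone generated by the vectors $(h_\lambda(x_a))_a$. This cone is closed, because its generators form a compact set and have first coordinate 1. So there is a linear functional that is non-positive on the cone and positive on the box. Let $\mu$ and $\nu$ be the positive and negative parts of its coefficient vector. Evaluating it on the generators gives (5). Evaluating it at the appropriate vertex of the box gives (8).

By increasing $\nu$ slightly and then scaling both vectors, we may assume that the $\nu_a$ are positive integers. Take $T$ from (6). For $0<r<1$ define
$$W=(I-r^2T^\top T)^{1/2},\qquad V=\begin{pmatrix}rT\\W\end{pmatrix},\qquad D'=W^{-1}(D-r^2T^\top DT)W^{-1}.$$
Then $D'\succeq0$, $V^\top V=I$ and $V^\top(D\oplus D')V=D$. Complete the columns of $V$ to an orthogonal matrix $O$, and put $G=O^\top(D\oplus D')O$. Its upper left block is $D$.

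Let $k_a=j\nu_a$ for a positive integer $j$. The first half of $Ov$ is $r\sqrt{j\mu}$, so
$$\langle v,\varphi(G)v\rangle\ge jr^2\sum_a\mu_a\varphi(x_a).$$
The matrix $G$ does not depend on $j$. By (8), choosing first $r$ close to 1 and then $j$ large gives (7). $\square$

**Theorem 2** *For every non-empty set $\Phi$ of transforms, $\rho_\Phi(\ell)\le\sqrt{\kappa(\Phi)}\,z_\ell$ and*
$$\lim_{\ell\to\infty}\frac{\rho_\Phi(\ell)^2}{2\ln\ell}=\kappa(\Phi)\in[1,\infty].$$

**Proof:** If $\varphi\le h\le C\varphi$, the ratio in (2) for $\varphi$ is at most $C$ times the ratio for $h$. The upper bound thus follows from Theorem 1.

For the lower bound, fix $\varphi\in\Phi$ and $0<C<\kappa(\varphi)$, and apply Lemma 2. Taking a Schur complement, write
$$G=\sum_{a=1}^px_a(e_a+b_a)(e_a+b_a)^\top+G_0,$$
where the $e_a$ are coordinate vectors, and the vectors $b_a$ and the matrix $G_0\succeq0$ are supported on the last $p$ coordinates. We identify these coordinates with $p$ sample points, called anchors.

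Let $k=\sum_ak_a$ and $L=\lfloor(\ell-1)/k\rfloor$, with $\ell>k$. For each pair $(a,i)$ with $1\le i\le k_a$, create $L$ groups of $m$ new points each. Add one unused point if the total is odd. The base matrices are $G_0$ and, for each group belonging to $(a,i)$,
$$x_a\big(\xi+b_a/\sqrt{k_a}\big)\big(\xi+b_a/\sqrt{k_a}\big)^\top,$$
where $\xi$ is the indicator of the group divided by $\sqrt m$. There are at most $\ell$ of them.

Given $\sigma$, choose for each $(a,i)$ the vector $\xi_{ai}$ that maximizes $\langle\xi,\sigma\rangle$ among its $L$ groups. Let $K$ be the sum of $G_0$ and the $k$ chosen base matrices. Put
$$\bar\xi_a=\frac1{\sqrt{k_a}}\sum_i\xi_{ai},\qquad\Pi_a=\sum_i\xi_{ai}\xi_{ai}^\top-\bar\xi_a\bar\xi_a^\top.$$
Let $J:\mathbb R^{2p}\to\mathbb R^{2n}$ be the isometry that sends $e_a$ to $\bar\xi_a$ for $a\le p$ and fixes the anchors. Expanding the sum gives
$$K=JGJ^\top+\sum_ax_a\Pi_a.$$
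Each $\Pi_a$ is a projection of rank $k_a-1$. Their ranges are orthogonal to each other and to the range of $J$. Hence
$$\varphi(K)\succeq J\varphi(G)J^\top,\qquad\operatorname{tr}\varphi(K)\le\operatorname{tr}\varphi(G)+\sum_ak_a\varphi(x_a).$$
By (7) and the Cauchy–Schwarz inequality for the form $\varphi(G)$,
$$\sqrt{\frac{\langle\sigma,\varphi(K)\sigma\rangle}{\operatorname{tr}\varphi(K)}}\ge\sqrt C\;\frac{\langle J^\top\sigma,\varphi(G)v\rangle}{\langle v,\varphi(G)v\rangle}.$$
Now $\mathbb E[J^\top\sigma]=\eta v$, where $\eta=\mathbb E\langle\xi_{ai},\sigma\rangle$. Therefore $\rho_\Phi(\ell)\ge\eta\sqrt C$.

Let $m\to\infty$. By the central limit theorem and the boundedness of second moments, $\eta$ tends to the expected maximum of $L$ independent standard Gaussians. Since $k$ does not depend on $\ell$, this is $(1+o(1))\sqrt{2\ln\ell}$. As $\varphi$ and $C$ were arbitrary, the result follows. $\square$

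**Corollary 1** *For a single transform $\varphi$, the limit in Theorem 2 equals 1 if and only if $\varphi\in\mathcal L$. It is finite if and only if $\varphi$ is within a constant factor of a concave transform. It is at most 2 for concave $\varphi$, and equals 2 for $\min(x,1)$.*

**Proof:** By weak compactness, a finite infimum in the definition of $\kappa$ is attained. This gives the first claim.

Members of $\mathcal L$ are concave. For the converse we use a classical comparison. On $(0,\infty)$ a concave transform is a positive mixture of $1$, $x$ and the functions $\min(x/\lambda,1)$, and
$$\min(x/\lambda,1)\le\frac{2x}{x+\lambda}\le2\min(x/\lambda,1).$$
So it has $\kappa\le2$, and the second claim follows as well.

Finally, suppose $\min(x,1)\le h(x)\le C\min(x,1)$. Letting $x\to0$ and $x\to\infty$ in (4) gives $\int(1+1/\lambda)\,d\tau\le C$ and $\int(1+\lambda)\,d\tau\le C$. Adding these yields $2C\ge4h(1)\ge4$. $\square$

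*Remark:* In each example of Theorem 2, all the combinations $K$ that we use have the same trace. They thus lie in a single convex hull of the kind considered in [3].

### 2.3 Complexity of polynomial transforms

Let $\mathcal P_t$ be the set of non-zero polynomials $\sum_{j=1}^t\alpha_jx^j$ with $\alpha\ge0$. For $t\ge2$ we have $\kappa(\mathcal P_t)=\infty$, and we now find the rate of growth.

The idea is to give all base matrices a common component. This lifts one eigenvalue of the combination above the others. Its eigenvector carries an arbitrary labeling, and the $t$-th power gives that eigenvector at least half of the trace.

**Lemma 3** *Let $t,k,b$ be positive integers with $k\le n$ and $b\le2k^{1/t}$. Put $\theta=b/(4k^{1/t})\le1/2$, and let $\omega\in\mathbb R^{2n-k}$ be the constant positive unit vector. There are at most $k2^b$ rank-one base matrices such that, for every $y\in\{-1,1\}^k$, some combination $K=K_d$ satisfies*
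$$\frac{K^t}{\operatorname{tr}K^t}\succeq\frac12uu^\top,\qquad u=\big(\sqrt{\theta/k}\;y,\ \sqrt{1-\theta}\;\omega\big).$$

**Proof:** There is a $k\times k$ matrix $B$ of non-negative integers, with all row and column sums equal to $b$, such that $|Bz|\le2\sqrt b\,|z|$ for $z\perp\mathbf 1$. For $b\le4$ take $bI$. For larger $b$, take the biadjacency matrix of a bipartite Ramanujan multigraph. These exist in every size and degree [11].

Put $\Lambda=4bk^{1/t}\ge2b^2$, and choose $\beta>0$ with $b^2+\beta^2k=\Lambda$. Define
$$A_y=\begin{pmatrix}\operatorname{diag}(y)B\\\beta\,\omega\mathbf 1^\top\end{pmatrix},\qquad K=A_yA_y^\top.$$
Each of the $k$ columns of $A_y$ depends on at most $b$ signs. We take as base matrices the products $gg^\top$ for all possible columns $g$.

The matrix $A_y^\top A_y=B^\top B+\beta^2\mathbf 1\mathbf 1^\top$ has eigenvalue $\Lambda$ on $\mathbf 1$, and its other eigenvalues are at most $4b$. Hence $\operatorname{tr}K^t\le\Lambda^t+k(4b)^t=2\Lambda^t$. The vector $A_y\mathbf 1/\sqrt{k\Lambda}=u$ is a unit eigenvector of $K$ with eigenvalue $\Lambda$, so $K^t\succeq\Lambda^tuu^\top$. $\square$

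For the upper bounds let $\mathcal B=\{K_d:d\ge0,\ \|K_d\|_t\le1\}$. For $1\le j\le t$ we have
$$\frac{K_d^j}{\operatorname{tr}K_d^j}\preceq\frac{K_d}{\|K_d\|_j}\preceq\frac{K_d}{\|K_d\|_t}\in\mathcal B.\tag{9}$$
A normalized polynomial is a convex combination of normalized powers, so it is dominated by the same element of $\mathcal B$. We also use McCarthy's inequality $\operatorname{tr}(A+B)^t\ge\operatorname{tr}A^t+\operatorname{tr}B^t$ for $A,B\succeq0$.

**Theorem 3** *Let $t\ge2$ be an integer.*

*(a) If $\ell\ge2n$, then*
$$\tfrac1{16}\Psi\le\rho_{\mathcal P_t}(\ell,n)^2\le16\,\Psi,\qquad\Psi=\min\{n,\ n^{1-1/t}\log_2(\ell/n)\}.$$

*(b) If $2\le\ell\le2n$, then*
$$\tfrac1{24}\,\ell^{1-1/t}\le\rho_{\mathcal P_t}(\ell,n)^2\le C_t\,\ell^{1-1/t}\ln^4(e\ell),$$
*where $C_t$ depends only on $t$. This upper bound holds for every $n$.*

**Proof:** *Lower bounds.* In Lemma 3, let $y$ consist of the first $k$ coordinates of $\sigma$. Then $\mathbb E\langle u,\sigma\rangle=\sqrt{\theta k}$, so
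$$\rho^2\ge\theta k/2=bk^{1-1/t}/8.$$
For (a), take $k=n$ and $b=\min\{\lfloor\log_2(\ell/n)\rfloor,\lfloor2n^{1/t}\rfloor\}$. For (b), take $k=\lfloor\ell/2\rfloor$ and $b=1$.

*Upper bound in (a).* Discard zero base matrices and scale the others so that $\|K_i\|=1$. Then $\operatorname{tr}K_i\ge1$. Every $K_d\in\mathcal B$ has $\sum_id_i^t\le1$ and $\operatorname{tr}K_d\le(2n)^{1-1/t}$.

Put $a=\ln(\ell/(2n))$ and $W_i=(\langle\sigma,K_i\sigma\rangle-2\operatorname{tr}K_i-4a)_+$. By (3), $P(W_i>4x)\le(2n/\ell)e^{-x}$. With $q=t/(t-1)\le2$, this gives $\sum_i\mathbb EW_i^q\le2n(4\sqrt2)^q$. By Hölder's inequality,
$$\langle\sigma,K_d\sigma\rangle\le(2+4a)\operatorname{tr}K_d+\Big(\sum_iW_i^q\Big)^{1/q}.$$
Using (9) and Jensen's inequality, we obtain
$$\rho^2\le(8+4a)(2n)^{1-1/t}\le16\,n^{1-1/t}\log_2(\ell/n).$$
Together with $\rho^2\le2n$, this proves (a).

*Upper bound in (b).* The complexity of $\mathcal P_t$ is at most the sum of the complexities of its $t$ monomials. Theorem 1 covers degree one, so it suffices to treat $x^t$ for each $t\ge2$. We bound the covering numbers $\mathcal N(\epsilon)$ of $\mathcal B$ in operator norm by the sampling method of Maurey and Rudelson [12].

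Scale so that $\|K_i\|_t=1$, and put $m=\ell^{1-1/t}$. For $K=K_d\in\mathcal B$ we have $\sum_id_i^t\le1$, hence $\sum_id_i\le m$. Let $Y_1,\dots,Y_s$ be independent, each equal to $K_i$ with probability $d_i/m$ and to zero otherwise. Put $\tilde K=\frac ms\sum_jY_j$ and $\Delta=\mathbb E\|\tilde K-K\|$.

For symmetric matrices $A_j$ and $p\ge2$, Lust-Piquard's non-commutative Khintchine inequality states that
$$\mathbb E\Big\|\sum_j\sigma_jA_j\Big\|_p\le C\sqrt p\,\Big\|\sum_jA_j^2\Big\|_{p/2}^{1/2}.$$
Take $p=2t\ln(e\ell)$. We have $\sum_j(\frac msY_j)^2\preceq\frac ms\tilde K$. Since $\|\tilde K\|_t\le m\le\ell$, we also have
$$\|\tilde K\|_{p/2}\le\|\tilde K\|_t^{2t/p}\,\|\tilde K\|^{1-2t/p}\le e\,(1+\|\tilde K-K\|).$$
Symmetrization therefore gives $\Delta\le C'\sqrt{pm(1+\Delta)/s}$. For $\epsilon\le1$, some $s=O(pm/\epsilon^2)$ ensures $\Delta\le\epsilon$. As $\tilde K$ ranges over a fixed set of at most $(\ell+1)^s$ matrices,
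$$\ln\mathcal N(\epsilon)\le C_t\,m\ln^2(e\ell)/\epsilon^2.$$
Rounding the $d_i$ down to multiples of $\epsilon/\ell$ also gives $\ln\mathcal N(\epsilon)\le\ell\ln(1+\ell/\epsilon)$. Using the second estimate for $\epsilon<1/\ell$ and the first otherwise, we get
$$\int_0^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon\le C_t\sqrt m\,\ln^2(e\ell).\tag{10}$$

The map $K\mapsto K^{t/2}$ is $C_t$-Lipschitz in operator norm on $0\preceq K\preceq I$. Indeed, it is a product of factors $K$ and at most one factor
$$K^{3/2}=\frac1\pi\int_0^\infty K^2(K+\lambda I)^{-1}\lambda^{-1/2}\,d\lambda,$$
and the resolvent identity shows that $K^2(K+\lambda I)^{-1}$ is $2\min(1,1/\lambda)$-Lipschitz.

By [9, Theorem 3.5 and (2.1)], for any set $\mathcal A$ of matrices, $\mathbb E\sup_{A\in\mathcal A}|A\sigma|$ is at most an absolute constant times the sum of $\sup_{A\in\mathcal A}\|A\|_2$ and the entropy integral of $\mathcal A$ in operator norm. Apply this to $\mathcal A=\{K^{t/2}:K\in\mathcal B\}$. Here $\|A\|_2\le1$, and the expectation is the value of $\rho$ for $x^t$. The claim follows from (10). $\square$

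*Remark:* The lower bounds depend on non-commutativity. If the base matrices commute, their products are positive semidefinite. Every polynomial kernel is then a non-negative combination of at most $(\ell+1)^t$ fixed kernel matrices, and Theorem 1 gives $\rho^2=O(t\ln(e\ell))$.

*Remark:* With $\ell=2n$ and $t\ge\max(2,\log_2n)$, part (a) gives $\rho^2\ge n/32$. The complexity is then within a factor 8 of that of *all* kernel matrices of trace $c$, computed in Theorem 1 of [3].

## 3 Learning the Kernel

A large Rademacher complexity does not by itself show that learning is hard. We therefore determine the best possible test error for the polynomial class.

Fix $c=2n$, so that the average diagonal entry of each kernel is 1. Call a labeling $y$ *separable* if some $f\in\mathcal F_{\mathcal K}$ has $y_if_i\ge1$ at all $2n$ points. For given base matrices, the minimax error is the infimum, over all possibly randomized learners, of the largest expected test error on a separable labeling. Let $\mathcal E_t$ be its supremum over all choices of $\ell$ base matrices, for $\Phi=\mathcal P_t$.

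**Theorem 4** *Let $t\ge1$ be an integer, $0<M\le1/2$ and $\ell\ge n^2\ge4$. Then, up to absolute constant factors,*
$$\mathcal E_t\asymp\min\Bigg\{1,\ \bigg(\frac1n\Big(\frac{\ln\ell}{M^2}\Big)^t\bigg)^{\frac1{t+1}}\Bigg\}.$$

**Proof:** For the lower bound, put $b_0=\lfloor\log_2(\ell/n)\rfloor\ge\frac14\log_2\ell$ and
$$k=\min\Big\{n,\Big\lfloor\Big(\frac{nb_0}{4M^2}\Big)^{t/(t+1)}\Big\rfloor\Big\}\ge1,\qquad b=\min\{b_0,\lfloor2k^{1/t}\rfloor\}.$$
Then $k2^b\le\ell$ and $nb\ge4M^2k^{1+1/t}$. If $b=b_0$, the second inequality follows from the definition of $k$. Otherwise it follows from $b\ge k^{1/t}$, $n\ge k$ and $4M^2\le1$.

Use the base matrices of Lemma 3. For every $y\in\{-1,1\}^k$, the vector $f=\sqrt n\,u/M$ lies in $\mathcal F_{\mathcal K}$. On the first $k$ points it has signs $y$ and
$$f_i^2=\frac{nb}{4M^2k^{1+1/t}}\ge1.$$
On the other points $f_i\ge1/(2M)\ge1$. So every labeling $(y,1,\dots,1)$ is separable.

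Draw $y$ uniformly. Each of the first $k$ points is a test point with probability $1/2$, and its label is then independent of everything the learner sees. Hence $\mathcal E_t\ge k/(4n)$, which has the stated order.

For the upper bound, fix any base matrices. Suppose that a set $S$ of $k$ points is *shattered*, meaning that every labeling of $S$ has some $f\in\mathcal F_{\mathcal K}$ with $y_if_i\ge1$ on $S$. Let $\sigma$ be a sign vector on $S$, extended by zero. By (9),
$$k\le\frac{\sqrt{2n}}M\sup_{K\in\mathcal B}\sqrt{\langle\sigma,K\sigma\rangle}.$$
By Hölder's inequality, the principal submatrix on $S$ of any $K\in\mathcal B$ has trace at most $k^{1-1/t}$. Average over $\sigma$, and apply Theorem 1 to the principal submatrices of the $K_i$ with the identity transform. This gives $k\le z_\ell\sqrt{2nk^{1-1/t}}/M$, that is,
$$k\le k^*:=\big(2nz_\ell^2/M^2\big)^{t/(t+1)}.$$

To classify a test point, let $U$ consist of that point and the $n$ training points. The labelings of $U$ realized with $y_if_i\ge1$ form a class of VC dimension at most $k^*$, and this class contains the true labeling. The one-inclusion rule of [6], used as for partial concept classes in [1], therefore errs for at most $k^*$ of the $n+1$ choices of the hidden point. Given $U$, the test point is uniform in $U$. So the expected test error is at most $k^*/(n+1)$. $\square$

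*Remark:* For any $\Phi$, a shattered set has size at most $nR(\mathcal F_{\mathcal K})$. By Theorem 2 and Corollary 1, the same learner has error at most $2z_\ell/(M\sqrt n)$ even if all concave transforms are allowed. For a small constant error, order $\ln\ell/M^2$ examples then suffice. For polynomials of fixed degree $t$, in the range of Theorem 4, order $(\ln\ell/M^2)^t$ examples are necessary.

*Remark:* The constant-error case $k=n$ does not rely on large entries in the learned kernel. There $cK^t/\operatorname{tr}K^t\preceq2n\,uu^\top+2I$, so every diagonal entry is at most 4.

## 4 Conclusion

We have determined which spectral transforms can be applied to a learned combination of kernel matrices while keeping a logarithmic dependence on the number of matrices. In the worst case, the leading constant is exactly the distance to the operator monotone functions. For a fixed matrix, preserving the order of the eigenvalues keeps the complexity small. For a learned matrix, a transform is asymptotically free only if it preserves the order of matrices.

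Our lower bounds use specially constructed base matrices, and it remains open how large the effect is for common families such as Gaussian kernels. We have also left a factor $\ln^4(e\ell)$ between the two bounds of Theorem 3(b).

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] Y. Ameur. The Calderón problem for Hilbert couples. *Arkiv för Matematik*, 41, 2003. Survey: Interpolation between Hilbert spaces, arXiv:1401.6090.

[3] O. Bousquet and D. J. L. Herrmann. On the complexity of learning the kernel matrix. In *NIPS*, 2002.

[4] C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

[5] M. Dereziński, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

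[6] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[7] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

[8] S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13, 2012.

[9] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67, 2014. Numbering as in arXiv:1207.0235.

[10] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5, 2004.

[11] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47, 2018.

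[12] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

[13] B. Simon. *Loewner's Theorem on Monotone Matrix Functions*. Springer, 2019.

[14] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

[15] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan and P. Ravikumar. Spectrally transformed kernel regression. arXiv:2402.00645, 2024.

[16] X. Zhu, J. Kandola, Z. Ghahramani and J. Lafferty. Nonparametric transforms of graph kernels for semi-supervised learning. In *NIPS*, 2004.
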